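\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{lmodern,amsmath,amssymb,bm,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\e}{\varepsilon}
\newcommand{\ur}{\underline{r}}
\newcommand{\uz}{\underline{z}}
\newcommand{\uh}{\underline{h}}
\newcommand{\ug}{\underline{g}}
\newcommand{\kk}{\bar{k}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Firm}{\mathrm{Firm}}
\newcommand{\dist}{\operatorname{dist}}

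\begin{document}

\title{A Lebowitz--Penrose Theorem for Long Range Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$-player games with finite time horizon on a $d$-dimensional discrete torus, with a ferromagnetic Kac interaction of range $R$ that derives from a potential. Each player controls the rates of a finite birth and death chain, which are bounded and bounded away from zero. She sees the states of all the others on a time grid whose mesh is small, but large compared with $R^{-d}\log R$. The associated mean field game may have many equilibria. We prove that if $d\geq 2$, and the limit $N\to+\infty$ is taken before $R\to+\infty$, then all Nash equilibria, history dependent ones included, converge to the global minimizer of the potential. This requires the minimizer to be unique and the initial law to charge the two extreme states, which is true for almost every initial law. Neither common noise nor dominant strategies are needed: the other equilibria are destroyed by rare fluctuations of the players' own dynamics. A two state example shows that the conclusion fails for $d=1$, and that it fails in every dimension when $\log N$ is small compared with $R^d$.
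\end{abstract}

\maketitle

\section{Introduction}

The effect of a large population on one of its members is often described by an average of pair interactions. If $N$ components with states $x_1,\ldots,x_N$ occupy the sites of a $d$-dimensional discrete torus, an interaction of \emph{Kac type} has the form
\begin{equation}\label{kac}
F_i(\x)=\frac{1}{R^d}\sum_{j:j\neq i}K\Big(\frac{i-j}{R}\Big)f(x_i,x_j).
\end{equation}
There are two large parameters, the volume $N$ and the range $R$. If $R$ is comparable with the side $N^{1/d}$, one obtains a mean field model with a spatial label. In Statistical Mechanics, however, \eqref{kac} was introduced with another regime in mind, in which $N\to+\infty$ \emph{first} and $R\to+\infty$ afterwards. Kac, Uhlenbeck and Hemmer \cite{KUH}, and in general Lebowitz and Penrose \cite{LP}, showed that this limit gives the van der Waals theory corrected by Maxwell's equal area rule: the metastable branches disappear.

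Games in the first regime are the \emph{long range games} of Albertini and Dai Pra \cite{AD}. They prove that the limit game has an equilibrium, which is unique under monotonicity, and that \emph{every} equilibrium gives approximate Nash equilibria of the $N$-player game. When players gain from imitating each other, monotonicity fails, there may be several equilibria, and the approximation property does not say which one is played.

In this paper we study games in the second regime. Unlike a Gibbs measure, a Nash equilibrium is not defined by a variational principle, and nobody in the game tries to minimize a free energy. We show that Maxwell's rule holds nevertheless. Our players control finite birth and death chains with rates in a compact subset of $(0,+\infty)$. The interaction is ferromagnetic and derives from a potential. The states of all players are made public at the multiples of a time $\tau$, and strategies may depend on the whole public history. The results are the following.
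\begin{itemize}
\item[a)] Let $d\geq2$ and $R^{-d}\log R\ll\tau\leq\tau_0$, for an explicit $\tau_0$ which is positive if the initial law charges the extreme states. If the potential of the mean field game has a unique minimizer, then in the Lebowitz--Penrose limit \emph{all} Nash equilibria converge to it (Theorem \ref{th:main}). The minimizer is unique for almost every initial law.
\item[b)] The order of the limits matters. In a two state model with fixed $\tau$, a metastable equilibrium is a limit of exact Nash equilibria as long as $N\leq e^{cR^d}$, in particular in the regime of \cite{AD} (Theorem \ref{th:example}).
\item[c)] The dimension matters. In the same model with $d=1$, the metastable equilibrium survives however large $N$ is (Theorem \ref{th:example}).
\end{itemize}

Minimizers of the potential have been singled out before, by other limits. With mean field interaction, their selection by the $N$-player game was proved for a two state model in \cite{CDFP} and for linear quadratic models in \cite{DF,CDi}. Recently Daudin, Jackson and Seeger \cite{DJS} proved it for the open loop equilibria of submodular potential games driven by Brownian motions, leaving closed loop equilibria open. Selection by a vanishing common noise is obtained in \cite{CDe}. These works follow to the limit a distinguished, typically unique, equilibrium of the approximating game. Our games need not have a unique equilibrium, and by b) the mean field limit does not select: the selection is an effect of the geometry. We refer to \cite{DFFN} for submodular mean field games, and to \cite{FKP} for interfaces in a continuum Ising game.

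The closest result is due to P\k{e}ski \cite{Pe}, who builds on the contagion arguments of \cite{El,Mo}. He considers a \emph{static} game with two actions and independent payoff shocks, and shows that on large planar lattices all equilibria are close to the maximizer of a scalar potential. Rare groups of agents for whom an action is dominant start a wave of best responses, which percolates around unfavorable regions. We owe this picture to \cite{Pe}, where it is also observed that it breaks down on the line. A deterministic version is known in coding theory as threshold saturation \cite{KRU,YJNP}.

Three difficulties are specific to our problem. First, nothing is available to start the wave. Players are identical, and a low equilibrium of the limit game may exist even when all of them start from the top state. We use a backward induction in which a region of players in the top state is useful for a single time step, and a new region of this kind, on a much smaller scale, is created by chance at the next step. Second, players look ahead. Obstacles which have not yet formed affect present incentives, so the wave can advance only where it is likely to remain connected at all later times. This is handled by a multiscale percolation lemma, Lemma \ref{lem:perc}, which is the core of the paper. Third, a deviation is seen and may be punished, so the $N$-player game need not be monotone in the strategies. We show that, after every history, most players have a negligible influence.

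Players in \cite{AD} observe each other continuously, and that case is not covered here. Note, however, that $R^{-d}$ is the order of the time between two jumps within the range of the interaction, and that $\tau$ may exceed it by little more than a logarithm. The volume required by our proof is extremely large, and we do not try to estimate it.

The paper is organized as follows. Sections 2 and 3 describe the $N$-player game and its mean field counterpart. The selection theorem is stated in Section 4. Section 5 contains examples, including the one behind b) and c). All proofs are in Section 6.

\section{The $N$-player game}

Let $R\geq1$, and let $N^{1/d}\geq4R$ be an integer. Players are indexed by $i\in(\Z/N^{1/d}\Z)^d$. We measure lengths in units of the range, so player $i$ has position $u_i=i/R$ in the torus $\T$ of side $N^{1/d}/R$. Her \emph{cell} is $u_i+[0,1/R)^d$.

The state space is $\Sigma=\{0,1,\ldots,n\}$. We encode $x\in\Sigma$ by $e(x)=(\mathbf 1_{\{x\geq y\}})_{y=1}^n$, and a probability on $\Sigma$ by the mean of $e$, which belongs to
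\[
\Delta=\{r\in\R^n:\ 1\geq r_1\geq\cdots\geq r_n\geq0\}.
\]
Inequalities between vectors are componentwise, a scalar added to a vector is added to each component, and $|\cdot|$ is the maximum norm. To $\x\in\Sigma^N$ we associate the function $r_{\x}:\T\to\Delta$ equal to $e(x_i)$ on the cell of $i$. We write $[\x^i,y]$ for $\x$ with $x_i$ replaced by $y$.

Fix $0<\eta<\Lambda$. A player in state $x$ chooses the rates $a=(a^+,a^-)\in[\eta,\Lambda]^2$ of the jumps to $x+1$ and $x-1$, at the cost
\[
L(x,a)=L^+_{x+1}(a^+)+L^-_x(a^-).
\]
Jumps out of $\Sigma$, and all terms referring to them, are omitted throughout.

\medskip\noindent
\emph{Assumption 1}. The functions $L_y^\pm$, $1\le y\le n$, are continuous on $[\eta,\Lambda]$, and $L^\pm_y(a)-\gamma a^2$ is convex for some $\gamma>0$.

\medskip\noindent
\emph{Assumption 2}. The kernel $K:\R^d\to[0,+\infty)$ is even, Lipschitz, supported in $[-1,1]^d$, and has integral one. For $\bullet\in\{F,G\}$ we are given a symmetric $n\times n$ matrix $A_\bullet$ and a function $\psi_\bullet\in C^2(\R^n)$ with $\psi_\bullet(0)=0$. The matrices $A_\bullet$ and $\nabla^2\psi_\bullet(r)$, $r\in\Delta$, are positive semidefinite and have nonnegative entries.

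\medskip
This is what we mean by a ferromagnetic interaction deriving from a potential. For a $\Delta$-valued function $r$ on $\T$ or on $\R^d$ we define the fields
\begin{equation}\label{field}
h_\bullet[r]=A_\bullet\,K*r+K*\big(\nabla\psi_\bullet(K*r)\big).
\end{equation}
They are nondecreasing in $r$, and they are bounded and Lipschitz in space, uniformly in $r$. The reference costs are
\[
F(y,\x,u)=F^0(\x,u)-e(y)\cdot h_F[r_{\x}](u),\qquad G(y,\x,u)=G^0(\x,u)-e(y)\cdot h_G[r_{\x}](u).
\]
The actual costs $F_i,G_i:\Sigma^N\to\R$ of player $i$ need only be close to them, in the spirit of Assumption 5(a) of \cite{AD}.

\medskip\noindent
\emph{Assumption 3}. The functions $F^0,G^0$ are bounded and Lipschitz in $u$, uniformly in $\x,N,R$. There are numbers $\omega_R\leq C$, with $\omega_R\to0$ as $R\to+\infty$, such that for all $N,i,\x,y$
\[
|F_i([\x^i,y])-F(y,\x,u_i)|+|G_i([\x^i,y])-G(y,\x,u_i)|\leq\omega_R .
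\]

The initial states are independent with law $m_0$. Let $\tau\leq1$ be such that $\kk=T/\tau$ is an integer, and set $t_k=k\tau$. The \emph{history} at time $t_k$ is $(\X(t_0),\ldots,\X(t_k))$. It generates the $\sigma$-field $\mathcal F_k$, and $\E_k,\PP_k$ denote conditioning on $\mathcal F_k$. A \emph{strategy} $\alpha^i$ assigns to each $k<\kk$ and each history at time $t_k$ measurable rates $\alpha^i(t,x)$, $t\in[t_k,t_{k+1})$, $x\in\Sigma$. Given $\mathcal F_k$, the states $X_i$ evolve on $[t_k,t_{k+1}]$ as independent Markov chains with these rates. The cost of player $i$ under the strategy vector $\ba=(\alpha^i)_i$ is
\[
J_i(\ba)=\E\Big[\int_0^T\big[L(X_i(t),\alpha^i(t,X_i(t)))+F_i(\X(t))\big]dt+G_i(\X(T))\Big].
\]

\begin{defn}
A strategy vector is a Nash equilibrium if no player can lower her cost by changing only her own strategy. The set of Nash equilibria is denoted by $\mathrm{NE}(N,R,\tau)$.
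\end{defn}

This set is never empty, see Section \ref{sec:br}.

\section{The mean field game and its potential}

A \emph{feedback} is a measurable choice of rates $\alpha(t,x)$. Let $Y^\alpha$ be the corresponding chain with initial law $m_0$, let $r^\alpha(t)=\E\,e(Y^\alpha(t))$ be its \emph{flow}, and set
\[
\mathcal C(\alpha)=\E\int_0^TL(Y^\alpha(t),\alpha(t,Y^\alpha(t)))dt.
\]
Given fields $\bh=(h,g)\in C([0,T],\R^n)\times\R^n$, a single player minimizes
\[
J(\alpha,\bh)=\mathcal C(\alpha)-\langle\bh,r^\alpha\rangle,\qquad\langle\bh,r\rangle=\int_0^Th(t)\cdot r(t)dt+g\cdot r(T).
\]
Let $H_y^\pm(p)=\max_{a\in[\eta,\Lambda]}[ap-L^\pm_y(a)]$. The maximizer $a_y^\pm(p)$ is the derivative of $H_y^\pm$, and it is nondecreasing and Lipschitz. If $V$ is the value function, we call $z_y(t)=V(t,y-1)-V(t,y)$ the \emph{incentive}. The optimal rates of the jumps $y-1\to y$ and $y\to y-1$ are $a^+_y(z_y)$ and $a_y^-(-z_y)$. The Hamilton--Jacobi--Bellman and Kolmogorov equations become
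\begin{equation}\label{system}
-\dot z=h+\mathcal H(z),\quad z(T)=g,\qquad\qquad\dot r=\Phi(r,z),
\end{equation}
where, with $r_0=1$ and $r_{n+1}=0$,
\begin{align*}
\mathcal H_y(z)&=H^+_{y+1}(z_{y+1})+H^-_y(-z_y)-H^+_y(z_y)-H^-_{y-1}(-z_{y-1}),\\
\Phi_y(r,z)&=(r_{y-1}-r_y)a_y^+(z_y)-(r_y-r_{y+1})a_y^-(-z_y).
\end{align*}

Set $\Psi_\bullet(r)=\frac12r\cdot A_\bullet r+\psi_\bullet(r)$. On spatially constant profiles $h_\bullet[r]=\nabla\Psi_\bullet(r)$. For a flow $r$ we write
\[
\Psi(r)=\int_0^T\Psi_F(r(t))dt+\Psi_G(r(T)),\qquad\nabla\Psi(r)=\big(\nabla\Psi_F(r(\cdot)),\nabla\Psi_G(r(T))\big).
\]
A flow $r$ is an \emph{equilibrium} of the mean field game if it is the optimal flow for the fields $\nabla\Psi(r)$. The \emph{potential} of the game is
\[
\mathcal J(\alpha)=\mathcal C(\alpha)-\Psi(r^\alpha),
\]
and a \emph{minimizing flow} is the flow of a minimizer of $\mathcal J$. The following facts are of a familiar kind, see \cite{CDe}.

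\begin{prop}\label{prop:min}
Under Assumptions 1 and 2, minimizing flows exist and are equilibria. If $\mathcal J(\alpha_j)\to\min\mathcal J$, then a subsequence of $r^{\alpha_j}$ converges uniformly to a minimizing flow. For Lebesgue almost every $m_0$ the minimizing flow is unique.
\end{prop}

When the minimizing flow is unique we denote it by $r^*$. We then write $z^*$ and $\alpha^*$ for the incentive and the optimal feedback corresponding to $\nabla\Psi(r^*)$.

\section{The Selection Theorem}

We measure the distance between a strategy vector $\ba$ and a feedback $\alpha$ along the process generated by $\ba$:
\[
\dist(\ba,\alpha)=\frac1N\sum_{i}\E\int_0^T\big|\alpha^i(t,X_i(t))-\alpha(t,X_i(t))\big|dt .
\]

\medskip\noindent
\emph{Assumption 4}. The mesh $\tau=\tau_R$ satisfies $\tau_RR^d/\log R\to+\infty$ and
\[
\tau_R\leq\tau_0:=\min\big\{1,\ \Lambda^{-1}e^{-\Lambda T}m_0(0),\ \Lambda^{-1}e^{-\Lambda T}m_0(n)\big\}.
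\]

\medskip
In particular $m_0$ charges $0$ and $n$. A mesh independent of $R$ is allowed.

\begin{thm}\label{th:main}
Let $d\geq2$. Suppose that Assumptions 1--4 hold and that the minimizing flow is unique. Then
\[
\lim_{R\to+\infty}\ \limsup_{N\to+\infty}\ \sup_{\ba\in\mathrm{NE}(N,R,\tau_R)}\dist(\ba,\alpha^*)=0 .
\]
\end{thm}

\begin{rem}
Drive $X_i$ and a copy $Y_i$ of $Y^{\alpha^*}$ by the same Poisson random measure, from the same initial state. The $Y_i$ are independent, and $\frac1N\sum_i\PP(X_i\not\equiv Y_i)\leq2\dist(\ba,\alpha^*)$. So the theorem also gives propagation of chaos towards the minimizer.
\end{rem}

\begin{rem}
The limit depends neither on the kernel nor on $F^0,G^0$. It is not affected by perturbations of the costs of size $\omega_R$, which may depend on the player and on the whole configuration, and may destroy the symmetry and the potential structure of the $N$-player game.
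\end{rem}

\section{Examples}

\subsection{Two body and low resolution models}

Costs of the form \eqref{kac} satisfy Assumption 3, with $\omega_R=O(1/R)$ and $\psi$ linear, whenever
\[
f(x,y)=f(0,y)-e(x)\cdot(Ae(y)+h_0)
\]
with $h_0\in\R^n$ and $A$ as in Assumption 2. This includes $f(x,y)=-\beta xy$, $\beta(x-y)^2$ and $\beta|x-y|$, with $\beta\geq0$. For $n=1$ it includes every $f$ with $f(0,0)+f(1,1)\leq f(0,1)+f(1,0)$. The second term in \eqref{field} is a low resolution model in the sense of \cite{AD}: the player responds to local averages of the states, through $f(x,r)=-e(x)\cdot\nabla\psi(r)$.

\subsection{An Ising game}

Let
\begin{equation}\label{ising}
n=1,\qquad L^\pm_1(a)=\tfrac12a^2,\qquad h_F=0,\qquad h_G[r]=\beta(2K*r-1),
\end{equation}
with $\beta>0$. Each player wants to agree, at time $T$, with the majority of her neighbors. Let $\mathsf b(r)$ be the terminal value of the optimal flow for the field $g=\beta(2r-1)$. Equilibria correspond to fixed points of $\mathsf b$. By the envelope theorem, the potential at the fixed point $r''$ minus the potential at the fixed point $r'$ is $2\beta\int_{r'}^{r''}(r-\mathsf b(r))dr$. Thus Theorem \ref{th:main} is literally the equal area rule.

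Let $\alpha^\circ$ be the feedback which jumps down at rate $\Lambda$ and up at rate $\eta$. If $T$ is large, and then $\beta$ is large, $\alpha^\circ$ and its mirror image both give equilibria for \emph{every} initial law. Hence no initial condition makes either behavior dominant.

\begin{thm}\label{th:example}
Fix $d\geq1$, $K$, $\eta$, $\Lambda$, $T$ and the mesh $\tau$. There are $\beta,c_1>0$ and $m_0$ with $m_0(1)\in(\frac12,\frac34)$ for which the model \eqref{ising} has the following properties. The minimizing flow is unique, and $r^{\alpha^\circ}$ is an equilibrium different from it. Under Assumption 3,
\[
\lim_{R\to+\infty}\ \sup_N\ \inf_{\ba\in\mathrm{NE}(N,R,\tau)}\dist(\ba,\alpha^\circ)=0,
\]
where the supremum is over all $N$ if $d=1$, and over $N\leq e^{c_1R^d}$ if $d\geq2$.
\end{thm}

If $\tau\leq e^{-\Lambda T}/(4\Lambda)$, Assumption 4 holds in this example. So neither the condition $d\geq2$ nor the order of the limits can be dropped from Theorem \ref{th:main}.

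\section{Proofs}

Constants $C$ may change from line to line. They depend only on $d,n,T,\eta,\Lambda$ and on the data in Assumptions 1--3. They do not depend on $N,R,\tau$, on the strategies, or on the parameters $b,\e,\ell$ introduced below.

We use three standard facts. The first is the comparison principle for cooperative systems (see \cite{Sm}). Suppose $\Theta(t,\cdot)$ is uniformly Lipschitz on $\R^n$ and each $\Theta_y$ is nondecreasing in the components other than $y$. If $\dot v\geq\Theta(t,v)$, $\dot w\leq\Theta(t,w)$ and $v\geq w$ initially, then $v\geq w$ at later times. This applies to $\Phi(\cdot,z)$, which is affine, and in reversed time to $\mathcal H$. We let $C_0$ be a common Lipschitz constant of these maps. Note also that $\Phi(r,z)$ is nondecreasing in $z$ for $r\in\Delta$.

Second, if $\bar\alpha$ is the optimal feedback for $\bh$, the verification argument and Assumption 1 give
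\[
J(\alpha,\bh)-J(\bar\alpha,\bh)\geq\gamma\,\E\int_0^T|\alpha-\bar\alpha|^2(t,Y^\alpha(t))dt.
\]
Gronwall's lemma applied to the Kolmogorov equation then yields
\begin{equation}\label{regret}
\|r^\alpha-r^{\bar\alpha}\|_\infty^2\leq C\big(J(\alpha,\bh)-J(\bar\alpha,\bh)\big).
\end{equation}

Third, a chain $Y$ with rates in $[\eta,\Lambda]$ satisfies, for $0\leq t-s\leq\tau$,
\begin{equation}\label{trans}
\PP(Y(t)=y\,|\,Y(s)=x)\leq C\tau^{|y-x|},\qquad\PP(Y(s+\tau)=y\,|\,Y(s)=x)\geq C^{-1}\tau^{|y-x|}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:min}}

Let $\mathcal J(\alpha_j)\to\inf\mathcal J$. Flows are uniformly Lipschitz, so $r^{\alpha_j}\to r$ uniformly along a subsequence. Set $\bh=\nabla\Psi(r)$ and $c=\langle\bh,r\rangle-\Psi(r)$, and let $\bar\alpha$ be optimal for $\bh$. Since $\Psi$ is convex, $\mathcal J\leq J(\cdot,\bh)+c$. Hence
\[
\inf\mathcal J\leq\mathcal J(\bar\alpha)\leq J(\bar\alpha,\bh)+c\leq\lim_jJ(\alpha_j,\bh)+c=\lim_j\mathcal J(\alpha_j)=\inf\mathcal J .
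\]
So $\bar\alpha$ is a minimizer, and $r=r^{\bar\alpha}$ by \eqref{regret}. Taking a constant sequence, we see that every minimizing flow is an equilibrium and that its optimal feedback minimizes $\mathcal J$.

For fixed $\alpha$, $\mathcal J(\alpha)$ is a $C^1$ function of $m_0$, with derivative bounded uniformly in $\alpha$. Thus $\min\mathcal J$ is Lipschitz in $m_0$, and differentiable almost everywhere. Let $m_0$ be an interior point of differentiability, and let $r$ be a minimizing flow, with optimal feedback $\bar\alpha$, value $V$ and incentive $z$. As a function of the initial law, $\mathcal J(\bar\alpha)$ touches $\min\mathcal J$ from above at $m_0$. Its derivative in a direction $\nu$ of total mass zero is $\sum_x\nu(x)V(0,x)$. So $z(0)$ is the same for all minimizing flows. Since $(r,z)$ solves the Lipschitz system $\dot r=\Phi(r,z)$, $-\dot z=\nabla\Psi_F(r)+\mathcal H(z)$, it is determined by its initial value. \qed

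\subsection{Best responses and the influence of one player}\label{sec:br}

From now on we consider only histories of positive probability. By \eqref{trans}, which histories these are does not depend on the strategies.

Fix a strategy vector $\ba$. The problem of player $i$ is solved by backward induction. Set $v_{\kk,i}=G_i(\X(T))$. Given the history at time $t_k$, let $V_i(t,y)$ be the value of the one player problem on $[t_k,t_{k+1}]$ with running and terminal costs
\[
L(y,a)+\E_kF_i([\X(t)^i,y]),\qquad W_i(y)=\E_k[v_{k+1,i}\,|\,X_i(t_{k+1})=y],
\]
and set $v_{k,i}=V_i(t_k,X_i(t_k))$. The optimal feedbacks of these problems form the \emph{best response} $\beta^i$. By strong convexity, and since all states have positive probability inside each step, $\ba$ is a Nash equilibrium if and only if $\alpha^i=\beta^i$ for all $i$, all histories and almost every time. We identify strategies that agree at almost every time.

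The functions $V_i$ and $\dot V_i$ are bounded by $C$, so best responses are $C$-Lipschitz in time on each step. The set $\mathcal A_0$ of strategy vectors with this property is convex, and compact for uniform convergence. The map $\ba\mapsto(\beta^i)_i$ is continuous on it, since it is obtained by solving finitely many ordinary differential equations. By Schauder's theorem, \emph{every nonempty closed convex subset of $\mathcal A_0$ which is invariant under this map contains a Nash equilibrium}. In particular $\mathcal A_0$ does.

We now introduce an \emph{observer} at $u\in\T$, who pays the reference costs and whose state is seen by nobody. On $[t_k,t_{k+1})$ her value $U(t,y,u)$ is $\mathcal F_k$-measurable and solves the Hamilton--Jacobi--Bellman equation with running cost $L+\E_kF(y,\X(t),u)$. Moreover
\[
U(t_{k+1}-,y,u)=\E_kU(t_{k+1},y,u),\qquad U(T,y,u)=G(y,\X(T),u).
\]
Both $U$ and $\dot U$ are bounded by $C$. Her incentive $Z(t,u)$ satisfies
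\begin{equation}\label{obs}
-\dot Z=\E_kh_F[r_{\X(t)}](u)+\mathcal H(Z),\qquad Z(t_{k+1}-)=\E_kZ(t_{k+1}),\qquad Z(T)=h_G[r_{\X(T)}](u).
\end{equation}

Let $b\in(0,1)$, and suppose that
\begin{equation}\label{large}
\omega_R\leq b,\qquad\tau(bR)^d\geq b^{-2}.
\end{equation}
Partition $\T$ into \emph{blocks}, that is rectangles made of cells, with sides between $b$ and $4b$. We identify a block $B$ with the set of its players, whose number is $|B|\geq(bR)^d$. Choose a point $u_B\in B$, and let $\hat\alpha_B$ be the optimal strategy of the observer at $u_B$. Given the history at time $t_k$, set
\[
\|\alpha-\alpha'\|_{k,i}=\sup_{t_k\leq t<t_{k+1}}\ \max_{y\in\Sigma}\ \tau^{|y-X_i(t_k)|}\,|\alpha(t,y)-\alpha'(t,y)| .
\]
The next lemma rests on the fact that few independent variables can be pivotal for one outcome. This idea goes back to \cite{FLP,AS}; see \cite{La} for mean field games. We need a version which holds after every history and is uniform in $\tau$.

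\begin{lem}\label{lem:infl}
There is a constant $C_*$ such that, under \eqref{large}, for every strategy vector, every $k<\kk$, every history at time $t_k$ and every block $B$,
\[
\frac1{|B|}\sum_{i\in B}\|\beta^i-\hat\alpha_B\|_{k,i}\leq C_*b .
\]
\end{lem}

\begin{proof}
We omit $u_B$ from the notation. Let $\xi_l(y)=U(t_{l+1},y)-U(t_{l+1}-,y)$. These are martingale increments. Their sum over $l\geq k$ is bounded, because $U$ and $\dot U$ are. Hence $\E_k\sum_{l\geq k}\xi_l(y)^2\leq C$. Define
\[
\phi_{l,i}(y,y')=\E_l[\xi_l(y)\,|\,X_i(t_{l+1})=y'],\qquad\iota_{l,i}^2=\sum_y\E_l\,\phi_{l,i}(y,X_i(t_{l+1}))^2,\qquad I_{k,i}^2=\E_k\sum_{l\geq k}\iota_{l,i}^2 .
\]
Given $\mathcal F_l$, the variables $X_i(t_{l+1})$ are independent and $\xi_l(y)$ is centered. By Bessel's inequality $\sum_i\iota_{l,i}^2\leq\sum_y\E_l\xi_l(y)^2$. Therefore
\begin{equation}\label{bessel}
\sum_iI_{k,i}^2\leq C .
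\end{equation}

Let $i\in B$ use an arbitrary strategy from time $t_k$ on, and denote by $\E'_k$ the resulting expectation. We keep $U,\xi,\phi,\iota$ as the same functions of the history. At step $l$, let $x=X_i(t_l)$, and let $p$ and $p'$ be the conditional laws of $X_i(t_{l+1})$ under the old and the new strategy. By \eqref{trans},
\begin{equation}\label{phi}
|\phi_{l,i}(y,y')|\leq C\tau^{-|y'-x|/2}\iota_{l,i}.
\end{equation}
Since $\phi_{l,i}(x,\cdot)$ has mean zero under $p$, \eqref{trans} and \eqref{phi} also give $|\phi_{l,i}(x,x)|\leq C\sqrt\tau\,\iota_{l,i}$. The conditional law of the other players during the step has not changed, so
\[
\big|\E'_l\,\xi_l(X_i(t_{l+1}))\big|=\Big|\sum_yp'(y)\phi_{l,i}(y,y)\Big|\leq C\sqrt\tau\,\iota_{l,i}.
\]
Moreover $\sum_yp'(y)^2/p(y)\leq1+C\tau$, by \eqref{trans} and $p(x)\geq e^{-2\Lambda\tau}$. Thus the density of the new law of the history with respect to the old one has second moment at most $e^{CT}$. Two applications of the Cauchy--Schwarz inequality give
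\begin{equation}\label{jumps}
\Big|\E'_k\sum_{l\geq k}\xi_l(X_i(t_{l+1}))\Big|\leq C\,\E_k'\Big(\sum_{l\geq k}\iota^2_{l,i}\Big)^{1/2}\leq CI_{k,i}.
\end{equation}

By Assumption 3 and \eqref{large}, the running and terminal costs of player $i$ differ from those of the observer by at most $Cb$. Apply Dynkin's formula to $U(t,X_i(t))$ on each step. The expected cost of $i$ from $t_k$ on is then the sum of $U(t_k,X_i(t_k))$, the term estimated in \eqref{jumps}, an error at most $Cb$, and a nonnegative term which vanishes if she uses $\hat\alpha_B$. Therefore
\[
|v_{k,i}-U(t_k,X_i(t_k))|\leq C(b+I_{k,i}),
\]
and this holds also for $k=\kk$, with $I_{\kk,i}=0$.

Now let $x=X_i(t_k)$. We use the last bound at time $t_{k+1}$, together with \eqref{phi}, \eqref{trans} and $I_{k,i}^2=\iota_{k,i}^2+\E_kI_{k+1,i}^2$, and obtain
\[
|W_i(y')-U(t_{k+1}-,y')|\leq Cb+C\tau^{-|y'-x|/2}I_{k,i}.
\]
On $[t_k,t_{k+1})$, $V_i$ and $U$ are the values of two control problems with these terminal costs, and with running costs at distance at most $Cb$. By \eqref{trans},
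\[
|V_i(t,y)-U(t,y)|\leq Cb+CI_{k,i}\sum_{y'}\tau^{|y'-y|-|y'-x|/2}\leq Cb+C\tau^{-|y-x|/2}I_{k,i}.
\]
The optimal rates at $y$ are Lipschitz functions of the values at $y$ and $y\pm1$. Hence $\|\beta^i-\hat\alpha_B\|_{k,i}\leq Cb+C\tau^{-1/2}I_{k,i}$. By \eqref{bessel} the average over $B$ is at most $Cb+C(\tau|B|)^{-1/2}$, and we conclude by \eqref{large}.
\end{proof}

\subsection{Droplets}

Global minimality is used only in the next lemma. It provides a bounded region in which a behavior almost as high as the minimizer sustains itself, even if all players outside are in state $0$. We will slide this subsolution, as is commonly done for bistable reaction diffusion equations.

\begin{lem}\label{lem:drop}
Suppose the minimizing flow is unique, and let $\delta>0$. There are $\e\in(0,1)$, a cube $Q=[0,\ell]^d$, a point $u_0\in Q$ and fields $(\uh(\cdot,u),\ug(u))$, $u\in\R^d$, with the following properties. Let $\uz(\cdot,u)$ be the corresponding incentive. Let $\ur(\cdot,u)$ be the corresponding optimal flow for $u\in Q$, and $\ur(\cdot,u)=0$ for $u\notin Q$. Then
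\begin{equation}\label{sub}
h_F[\ur(t,\cdot)]\geq\uh(t,\cdot)+\e,\qquad h_G[\ur(T,\cdot)]\geq\ug+\e,\qquad\uz(\cdot,u_0)\geq z^*-\delta .
\end{equation}
The fields and $\uz$ are bounded by $C$, $C$-Lipschitz in $u$, and independent of $u$ outside $[-2,\ell+2]^d$. The function $\ur$ is $C$-Lipschitz on $Q$.
\end{lem}

\begin{proof}
For $r:\R^d\to\Delta$ vanishing outside $Q$, let
\[
\mathcal W_\bullet(r)=\int_{\R^d}\Big[\frac12r\cdot A_\bullet K*r+\psi_\bullet(K*r)\Big]du .
\]
Since $A_\bullet$ is positive semidefinite, $\psi_\bullet$ is convex and $\psi_\bullet(0)=0$, we have
\begin{equation}\label{jensen}
\mathcal W_\bullet(r)\leq\int_Q\Psi_\bullet(r(u))du,
\end{equation}
with equality up to $C\ell^{d-1}$ if $r$ is constant on $Q$. Since $K$ is even and bounded,
\begin{equation}\label{taylor}
\Big|\mathcal W_\bullet(r')-\mathcal W_\bullet(r)-\int h_\bullet[r]\cdot(r'-r)du\Big|\leq C\|r'-r\|_{L^1}^2 .
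\end{equation}

Let $\ell$ be a multiple of $4$, and divide $Q$ into small cubes of side $\zeta\leq1$. Consider families of feedbacks $(\alpha_u)_{u\in Q}$ which are constant on each small cube. Set $r(t,u)=r^{\alpha_u}(t)\mathbf 1_Q(u)$ and
\[
\mathcal E=\int_Q\big[\mathcal C(\alpha_u)+2\e\langle\mathbf 1,r^{\alpha_u}\rangle\big]du-\int_0^T\mathcal W_F(r(t,\cdot))dt-\mathcal W_G(r(T,\cdot)),
\]
where $\mathbf 1$ denotes the fields with all components equal to one. Choose a family for which $\mathcal E$ is within $\zeta^{2d}$ of its infimum, and define
\[
\uh(t,\cdot)=h_F[r(t,\cdot)]-2\e,\qquad\ug=h_G[r(T,\cdot)]-2\e .
\]
The regularity statements follow from \eqref{field} and \eqref{system}.

Change the feedback on one small cube. By \eqref{taylor} and the Lipschitz continuity of the fields, $\alpha_u$ is optimal up to $C\zeta$ for the fields $(\uh(\cdot,u),\ug(u))$, for every $u\in Q$. So $|\ur-r|\leq C\sqrt\zeta$ by \eqref{regret}. The first two inequalities in \eqref{sub} follow if $\zeta$ is small in terms of $\e$.

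Next we compare with the family $\alpha_u\equiv\alpha^*$. By \eqref{jensen},
\[
\int_Q\big[\mathcal J(\alpha_u)-\min\mathcal J\big]du\leq C\ell^d(\e+\ell^{-1}).
\]
Hence, on some cube $Q'=u_0+[-2,2]^d\subset Q$, the same integral is at most $C(\e+\ell^{-1})$. By Proposition \ref{prop:min} and uniqueness, for every $\delta'>0$ there is $C_{\delta'}$ such that
\[
\|r^\alpha-r^*\|_\infty\leq\delta'+C_{\delta'}\big(\mathcal J(\alpha)-\min\mathcal J\big)\qquad\text{for all }\alpha .
\]
Thus $\int_{Q'}\|r(\cdot,u)-r^*\|_\infty du\to0$ as $\e\to0$ and $\ell\to+\infty$. The fields at $u_0$ depend only on the restriction of $r$ to $Q'$, so they converge uniformly to $\nabla\Psi(r^*)$. This gives the last inequality in \eqref{sub}.
\end{proof}

\subsection{A percolation lemma}

This subsection does not refer to the game. Let $\mathcal F_{-1}\subset\cdots\subset\mathcal F_{\kk}$ be finite $\sigma$-fields, the first one trivial, and let $\mathbb B$ be a square in $\Z^2$. We are given $\mathcal F_k$-measurable subsets $\Fit_k,\Firm_k$ of $\mathbb B$ for $0\leq k\leq\kk$, and $\Safe_k$ for $-1\leq k<\kk$, with $\Safe_{-1}=\mathbb B$. For an integer $\sigma\geq1$ and $\kappa,p,q\in(0,1)$ we assume the following.

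\begin{itemize}
\item[(P1)] $\Fit_{\kk}\subset\Firm_{\kk}$. If $0\leq k<\kk$, $v\in\Safe_k$ and $\PP_k(v\notin\Firm_{k+1})\leq\kappa$, then $v\in\Firm_k$.
\item[(P2)] If $0\leq k<\kk$, $v\in\Firm_k$ and $v'\in\Fit_k$ is a nearest neighbor of $v$, then $v'\in\Safe_k$.
\item[(P3)] For $-1\leq k<\kk$ there are, on an extension of the probability space, random sets $\mathcal N,\mathcal S\subset\mathbb B$ such that $\Safe_k\setminus\mathcal N\subset\Fit_{k+1}$ and, if $k+1<\kk$, $\mathcal S\subset\Safe_{k+1}$. Under $\PP_k$ they are independent, and each has independent restrictions to sets at mutual distance at least $\sigma$. Moreover $\PP_k(v\in\mathcal N)\leq q$ for all $v$, and $\PP_k(O\subset\mathcal S)\geq p^{|O|}$ for all $O\subset\mathbb B$.
\end{itemize}

The set $\mathcal N$ represents obstacles and $\mathcal S$ represents seeds. It is essential that $p$ may be much smaller than $q$.

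\begin{lem}\label{lem:perc}
Let $M=2\sigma\kk+1$, and suppose $2M^4q\leq\kappa$. There is an integer $j_{-1}$, depending only on $\kk,\sigma,\kappa,p$, such that if (P1)--(P3) hold with $\mathbb B=\{0,\ldots,M^{j_{-1}}-1\}^2$, then
\[
\PP\big(0\in\Firm_k\text{ for all }0\leq k<\kk\big)\geq1-\kk\kappa .
\]
\end{lem}

\begin{proof}
We use a hierarchy of boxes, as is customary in multiscale percolation and in the theory of reliable automata \cite{Ga}. A \emph{box of level $j$} is a set $M^jv+\{0,\ldots,M^j-1\}^2\subset\mathbb B$, with $v\in\Z^2$. Sites are boxes of level $0$. A box of level $j\geq1$ is an $M\times M$ array of \emph{children}, and its \emph{lines} are the rows and the columns of this array. Boxes of the same level are adjacent if they share a side.

Let $A\subset\mathbb B$. A site is \emph{$(A,s)$-regular} if it belongs to $A$. A box of positive level is $(A,s)$-regular if at most $s$ rows and at most $s$ columns contain a child which is not $(A,s)$-regular. This notion is monotone in $A$, and boxes contained in $A$ are regular. By induction on the level,
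\begin{equation}\label{inter}
(A,s)\text{-regular and }(A',s')\text{-regular}\ \Longrightarrow\ (A\cap A',s+s')\text{-regular}.
\end{equation}

Set $s_k=(k+1)\sigma$ and $w_k=(k+5)M$, so that $2s_k<M$ for $k<\kk$. A box is \emph{$k$-good} if it is $(\Fit_k,s_k)$-regular, and \emph{$k$-full} if it is $(\Safe_k,s_k)$-regular. A line is good, full or regular if all its members are. We will choose heights $0=j_{\kk-1}<\cdots<j_0<j_{-1}$.

A \emph{$k$-ladder} is a sequence $(\Pi_j,\Pi_{j+1},\ldots,\Pi_{j_k})$ with two properties: each $\Pi_l$ is a connected family of at most $w_k$ boxes of level $l$, all $k$-full; and for $l<j_k$, $\Pi_l$ contains a line of some member of $\Pi_{l+1}$. A $k$-full box is \emph{$k$-supported} if its level is at least $j_k$, or if it belongs to the first family of a $k$-ladder. We prove by backward induction:
\begin{itemize}
\item[$(\mathrm S_k)$] for $0\leq k<\kk$, every $k$-supported site belongs to $\Firm_k$;
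\item[$(\mathrm T_k)$] for $-1\leq k<\kk-1$, every $k$-supported site is $(k+1)$-supported with $\PP_k$-probability at least $1-\kappa$.
\end{itemize}
Statement $(\mathrm S_{\kk-1})$ follows from (P1) and (P3), because $q\leq\kappa$. For $k\geq0$, $(\mathrm T_k)$ and $(\mathrm S_{k+1})$ imply $(\mathrm S_k)$ by (P1). It remains to deduce $(\mathrm T_k)$ from $(\mathrm S_{k+1})$, for a suitable $j_k$.

\smallskip
\emph{Step 1: spreading at a fixed time.} Assume $(\mathrm S_k)$ and omit the prefix $k$. We claim that for every $j$:
\begin{itemize}
\item[$(\mathrm a_j)$] a good box adjacent to a supported box of level $j$ is full;
\item[$(\mathrm b_j)$] if $P$ is a supported box of level $j+1$, and $\Pi$ is a connected family of at most $w_k$ boxes of level $j$, consisting of a full line of $P$ and of good boxes, then all members of $\Pi$ are supported.
\end{itemize}
Statement $(\mathrm a_0)$ follows from $(\mathrm S_k)$ and (P2).

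To see that $(\mathrm a_j)$ implies $(\mathrm b_j)$, let $\Pi'$ be the connected component of the given line among the full members of $\Pi$. Its members are supported. This is clear if $j\geq j_k$. Otherwise we put $\Pi'$ in front of a ladder for $P$, which is $(\{P\})$ when $j+1=j_k$. By $(\mathrm a_j)$ no member of $\Pi\setminus\Pi'$ is adjacent to $\Pi'$. So $\Pi'=\Pi$.

To see that $(\mathrm b_j)$ implies $(\mathrm a_{j+1})$, let $P$ be supported and $P'$ good, of level $j+1$, and say horizontally adjacent. Since $2s_k<M$, some row is full in $P$ and good in $P'$. Take this row in both boxes, a good column of $P'$, and any good line of $P'$. They form a connected family of at most $4M\leq w_k$ boxes. By $(\mathrm b_j)$ every good line of $P'$ is full, and so $P'$ is full.

\smallskip
\emph{Step 2: a ladder survives the obstacles.} Assume $(\mathrm S_{k+1})$, and work under $\PP_k$. Let $q_j$ be the largest probability that a box of level $j$ is not $(\mathbb B\setminus\mathcal N,\sigma)$-regular. For $j\geq1$, such a box has two irregular children whose row indices, or whose column indices, differ by at least $\sigma$. These children are at distance at least $\sigma$, so $q_j\leq M^4q_{j-1}^2$. As $M^4q\leq1/2$, we get $q_j\leq2^{-j}q$.

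Let $v$ be a $k$-supported site, with ladder $(\Pi_0,\ldots,\Pi_{j_k})$. We may assume that $\Pi_{j_k}$ consists of a single box $P$. Set $A=\Safe_k\setminus\mathcal N\subset\Fit_{k+1}$. By \eqref{inter}, outside an event of probability at most
\[
2w_kq\leq M^4q\leq\kappa/2,
\]
all boxes in the ladder are $(A,s_{k+1})$-regular, hence $(k+1)$-good. This bound does not depend on $j_k$. We condition on a value of $\mathcal N$ for which the ladder is regular.

\smallskip
\emph{Step 3: a new seed.} Choose an $(A,s_{k+1})$-regular line of $P$, then such a line in each of its members, and so on down to level $j_{k+1}$. This gives $M^{j_k-j_{k+1}}$ boxes of level $j_{k+1}$. A fraction at least $(2\sigma+1)^{-2}$ of them are at mutual distance at least $\sigma$. These are contained in $\mathcal S$ independently, each with probability at least $p^{M^{2j_{k+1}}}$. We choose $j_k$ so large that, with probability at least $1-\kappa/2$, one of them is contained in $\mathcal S$. That box is $(k+1)$-full.

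\smallskip
\emph{Step 4: from the seed to $v$.} On these events we apply Step 1 at time $k+1$; good, full and supported now refer to that time. The box found in Step 3 lies in a good line of its parent, which is good. The good lines of the parent form a connected family of boxes of level at least $j_{k+1}$, and full boxes of such a level are supported. By $(\mathrm a_j)$ all these lines are full, so the parent is full. Repeating the argument along the ancestors, we find that $P$ is full, hence supported.

We now descend the ladder. Suppose all members of $\Pi_{j+1}$ are supported. The family $\Pi_j$ contains a line of one of them. Add to $\Pi_j$ a full line of the same box, perpendicular to the first one. The resulting family is connected and has at most $w_k+M=w_{k+1}$ members. By $(\mathrm b_j)$ all members of $\Pi_j$ are supported. At $j=0$ we obtain that $v$ is supported, and $(\mathrm T_k)$ is proved.

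\smallskip
Finally, every box is $(-1)$-full. The rows containing the origin and its successive ancestors, followed by $\{\mathbb B\}$, form a $(-1)$-ladder. The lemma follows from $(\mathrm T_{-1}),\ldots,(\mathrm T_{\kk-2})$ and the statements $(\mathrm S_k)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Fix $\delta>0$ and a droplet from Lemma \ref{lem:drop}. Set $\mu=\e/(4C_0+4)$. Choose $\varrho>0$ such that $|\uz(t,u)-\uz(t,u')|\leq\mu$ for $|u-u'|\leq\varrho$, and an integer $\sigma>\ell/\varrho$. We then take $b$ small in terms of $\e$, next $R$ large, in particular such that \eqref{large} holds, and finally $N$ large. None of these choices depends on the equilibrium. For large $N$ we may regard the droplet as defined on $\T$.

Let $\ba$ be a Nash equilibrium, and let $B_0$ be a block. For $v\in\mathbb B$ we translate the droplet by
\[
c(v)=u_{B_0}-u_0+\varrho\,(v_1,v_2,0,\ldots,0),
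\]
and denote the translated objects by $Q_v,\ur_v,\uz_v,\uh_v,\ug_v$. This is where $d\geq2$ is used. For $N$ large, sites of $\mathbb B$ at distance at least $\sigma$ have disjoint cubes.

Write $r_B(t)=|B|^{-1}\sum_{i\in B}e(X_i(t))$, and $\theta(t)=be^{C_1t}$, with $C_1$ to be fixed in the verification of (P2). We define:
\begin{itemize}
\item $v\in\Fit_k$ if $r_B(t_k)\geq\ur_v(t_k,u_B)-\theta(t_k)$ for all blocks $B\subset Q_v$;
\item $v\in\Safe_k$ if $\E_kr_B(t)\geq\ur_v(t,u_B)-\theta(t)+b(t-t_k)$ for all blocks $B\subset Q_v$ and all $t\in[t_k,t_{k+1}]$;
\item $v\in\Firm_k$ if $Z(t,u)\geq\uz_v(t,u)+\mu(2-(t-t_k))$ for all $u\in\T$ and all $t\in[t_k,t_{k+1})$, or for $t=T$ if $k=\kk$.
\end{itemize}
We check (P1)--(P3) with $\kappa=b\tau$.

\smallskip
\emph{Property (P2).} Let $v\in\Firm_k$, and let $v'\in\Fit_k$ be a neighbor of $v$. By the choice of $\varrho$, $Z\geq\uz_{v'}$ on $[t_k,t_{k+1})\times\T$. Let $B\subset Q_{v'}$ and $\bar r=\E_kr_B$. In the Kolmogorov equation of $i\in B$ replace $\alpha^i=\beta^i$ by $\hat\alpha_B$. By \eqref{trans} the error is at most $C\|\beta^i-\hat\alpha_B\|_{k,i}$. We average over $B$, use Lemma \ref{lem:infl}, and recall that $\Phi$ is affine in $r$ and nondecreasing in $z$:
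\[
\dot{\bar r}\geq\Phi(\bar r,Z(t,u_B))-C_2b\geq\Phi(\bar r,\uz_{v'}(t,u_B))-C_2b
\]
for a constant $C_2$. Take $C_1=C_0+C_2+1$. The function $w(t)=\ur_{v'}(t,u_B)-\theta(t)+b(t-t_k)$ satisfies
\[
\dot w\leq\Phi(w,\uz_{v'}(t,u_B))+(C_0-C_1)\theta(t)+b\leq\Phi(w,\uz_{v'}(t,u_B))-C_2b ,
\]
and $w(t_k)\leq\bar r(t_k)$. By comparison $v'\in\Safe_k$.

\smallskip
\emph{Property (P1).} Suppose that $r:\T\to\Delta$ has average at least $\ur_v(t,u_B)-\theta(T)$ on each block $B\subset Q_v$. Then $K*r\geq K*\ur_v(t,\cdot)-Cb$. Indeed, on these blocks $K(u-\cdot)$ and $\ur_v$ oscillate by at most $Cb$. The blocks that meet $Q_v$ without being contained in it occupy a volume at most $Cb$ in the support of $K(u-\cdot)$. On all other blocks $r\geq0=\ur_v$. By Assumption 2 it follows that
\begin{equation}\label{fieldbound}
h_\bullet[r]\geq h_\bullet[\ur_v(t,\cdot)]-Cb .
\end{equation}
If $v\in\Fit_{\kk}$ and $b$ is small, \eqref{fieldbound} and \eqref{sub} give $Z(T,\cdot)\geq\ug_v+\e/2\geq\ug_v+2\mu$. So $v\in\Firm_{\kk}$.

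Now let $v\in\Safe_k$ and $t\in[t_k,t_{k+1})$. By conditional independence, the components of $K*r_{\X(t)}(u)$ have conditional variance at most $CR^{-d}\leq Cb^2$. Hence, by \eqref{fieldbound} and \eqref{sub},
\[
\E_kh_F[r_{\X(t)}]\geq h_F[\E_kr_{\X(t)}]-Cb\geq\uh_v(t,\cdot)+\e/2
\]
for $b$ small. Fix $u$. The function $w(t)=\uz_v(t,u)+\mu(2-(t-t_k))$ satisfies
\[
-\dot w\leq\uh_v(t,u)+\mathcal H(w)+(2C_0+1)\mu\leq\uh_v(t,u)+\e/2+\mathcal H(w).
\]
If $\PP_k(v\notin\Firm_{k+1})\leq b\tau$, then, since $Z$ and $\uz$ are bounded,
\[
Z(t_{k+1}-,u)=\E_kZ(t_{k+1},u)\geq\uz_v(t_{k+1},u)+2\mu-Cb\tau\geq w(t_{k+1}),
\]
provided $Cb\leq\mu$. Comparison in \eqref{obs} gives $v\in\Firm_k$.

\smallskip
\emph{Property (P3).} Let $b_k=b\tau$ for $k\geq0$, and $b_{-1}=b$. Given $\mathcal F_k$ the states $X_i(t_{k+1})$ are independent, and for $k\geq0$ each $e_y(X_i(t_{k+1}))$ has variance at most $2\Lambda\tau$. Bernstein's inequality gives, for all $k\geq-1$,
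\[
\PP_k\big(r_B(t_{k+1})\not\geq\E_kr_B(t_{k+1})-b_k\text{ for some }B\subset Q_v\big)\leq n(\ell/b)^de^{-b^2\tau(bR)^d/C}=:q/2 .
\]
By \eqref{trans} and $m_0(n)>0$, we can choose $\varsigma>0$, independent of $N$, $\ba$ and the history, which is smaller than all the probabilities $\PP_k(X_i(t_{k+1})=n)$ and satisfies $(\ell R)^d\varsigma\leq q/2$. We realize $X_i(t_{k+1})$ as $n$ if $\chi_i=1$, and as $\tilde X_i$ otherwise. Here the $\chi_i$ are Bernoulli variables of parameter $\varsigma$, and all the $\chi_i$ and $\tilde X_i$ are conditionally independent.

Let $v\in\mathcal N$ if, for some $B\subset Q_v$,
\[
\frac1{|B|}\sum_{i\in B}e(\tilde X_i)\not\geq\E_kr_B(t_{k+1})-b_k .
\]
Let $v\in\mathcal S$ if $\chi_i=1$ for all players in the blocks contained in $Q_v$. The independence properties hold by construction, and the bounds on the probabilities hold with this $q$ and with $p=\varsigma^{(\ell R)^d}$. Since $X_i(t_{k+1})\geq\tilde X_i$, we have $\Safe_k\setminus\mathcal N\subset\Fit_{k+1}$. For $k=-1$ this uses that the droplet starts from $m_0$ and that $\theta(0)=b$.

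Finally, a player in state $n$ stays there for a whole step with probability at least $1-\Lambda\tau$. By Assumption 4, all components of a flow started from $m_0$ are at most $1-e^{-\Lambda T}m_0(0)\leq1-\Lambda\tau$. This applies to $\ur$, so $\mathcal S\subset\Safe_{k+1}$, whatever the strategies are.

\smallskip
\emph{Conclusion.} We have $M\leq3\sigma T/\tau$ and $\tau\geq R^{-d}$. Since $\tau R^d/\log R\to+\infty$, $q$ decays faster than any power of $R$. So $2M^4q\leq b\tau$ for $R$ large. Lemma \ref{lem:perc} applies for all $N$ large enough, and with \eqref{sub} it gives
\[
\PP\big(Z(t,u_{B_0})\geq z^*(t)-\delta\text{ for all }t<T\big)\geq1-Tb .
\]

The opposite bound follows by the reflection $x\mapsto n-x$. If $r^\flat$ is $r$ with its components in reverse order, this reflection sends $r$ to $1-r^\flat$ and $z$ to $-z^\flat$. The reflected model satisfies Assumptions 1--4. Indeed, the matrices in Assumption 2 have their indices reversed, an affine term is added to $\psi_\bullet$, and the sum of the components of the field is subtracted from $F^0$ or $G^0$. The potential changes by a constant.

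Thus, for $b$ small enough for both models, $\E\sup_{t<T}|Z(t,u_{B_0})-z^*(t)|\leq\delta+Cb$. Optimal rates are Lipschitz functions of the incentive. By \eqref{trans} and Lemma \ref{lem:infl},
\[
\frac1{|B_0|}\sum_{i\in B_0}\E\int_0^T|\alpha^i-\alpha^*|(t,X_i(t))dt\leq C(\delta+b).
\]
This holds for every block and every equilibrium. Since $\delta$ and $b$ can be taken arbitrarily small, the theorem is proved. \qed

\subsection{Proof of Theorem \ref{th:example}}

If the states in $\X$ are independent, Hoeffding's inequality and the Lipschitz continuity of $K*r_{\X}$ give, for every unit cube $O$ and every $y>0$,
\begin{equation}\label{conc}
\PP\Big(\sup_{O}\big(K*r_{\X}-\E\,K*r_{\X}\big)>y\Big)\leq C_ye^{-c_Ky^2R^d},\qquad c_K=(2\|K\|_\infty)^{-1}.
\end{equation}

\emph{Choice of the parameters.} Set
\[
\lambda=\eta+\Lambda,\qquad y_0=\frac{(\Lambda-\eta)(1-e^{-\lambda T})}{8\lambda},\qquad c_1=\frac{c_K}{2}\Big(\frac{y_0\tau}{2T}\Big)^2 .
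\]
Choose $0<\delta\leq y_0/2$ with $1000\,\delta^2<c_1$, and set $y_1=\delta e^{-\lambda T}/2$. Choose $\beta$ with $\beta y_1e^{-2\Lambda T}\geq\Lambda$ and $32\beta y_0y_1>T\Lambda^2$. By Proposition \ref{prop:min} there is $m_0(1)\in[\frac12+\delta,\frac12+2\delta]$ for which the minimizing flow is unique.

In this model $\mathcal H(z)=-\nu(z)z$ with $0\le\nu(z)\leq2\Lambda$, and $\alpha^\circ$ is optimal wherever $z\leq-\Lambda$. Under $\alpha^\circ$ and under its mirror image we have, respectively,
\[
r(T)-\tfrac12=e^{-\lambda T}\big(m_0(1)-\tfrac12\big)\mp4y_0 .
\]
The first value produces a field $g\leq-2\beta y_1$. Then $z\leq-\Lambda$ at all times, so $r^{\alpha^\circ}$ is an equilibrium. The second value increases $\Psi_G$ by at least $32\beta y_0y_1$, which exceeds any difference of control costs. So $r^{\alpha^\circ}$ is not minimizing.

\smallskip
\emph{An invariant set.} If $\T$ has volume at most $e^{c_1R^d}$, the only \emph{region} is $\T$. Otherwise $d=1$, and the regions are the closed arcs with length between $4$ and $e^{c_1R}$. For $u$ in a region $D$, let $y(u)=y_0$ if $u+[-1,1]^d\subset D$, and $y(u)=y_1$ otherwise. Set
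\[
Y_k(u)=e^{-\lambda(T-t_k)}\Big(K*r_{\X(t_k)}(u)-\frac12\Big)-\frac{\Lambda-\eta}{2\lambda}\big(1-e^{-\lambda(T-t_k)}\big)\big(2K*\mathbf 1_D(u)-1\big).
\]
This predicts $K*r_{\X(T)}(u)-\frac12$ when the players in $D$ push down and all others push up. A history at time $t_k$ is \emph{$D$-low} if $Y_k(u)\leq-(2-t_k/T)y(u)$ for all $u\in D$.

Fix a small $b$, and take $R$ large. Let $\mathcal A_1$ be the set of $\ba\in\mathcal A_0$ such that
\[
\frac1{|B|}\sum_{i\in B}\|\alpha^i-\alpha^\circ\|_{k,i}\leq C_*b
\]
for all $k<\kk$, all regions $D$, all $D$-low histories at time $t_k$ and all blocks $B\subset D$. This set is closed and convex, and it contains the vector with all strategies equal to $\alpha^\circ$. We show that it is invariant under best response.

Let $\ba\in\mathcal A_1$, and consider a $D$-low history at time $t_k$. For every player, $\bar r_i=\E_kX_i$ satisfies $\dot{\bar r}_i\leq\Lambda-\lambda\bar r_i$, and also $\dot{\bar r}_i\leq\eta-\lambda\bar r_i+C\|\alpha^i-\alpha^\circ\|_{k,i}$. We use the second bound in the blocks contained in $D$, and the first one elsewhere. Then $\rho=\E_kK*r_{\X(t)}(u)-\frac12$ satisfies
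\[
\dot\rho\leq-\lambda\rho-\tfrac12(\Lambda-\eta)\big(2K*\mathbf 1_D(u)-1\big)+Cb .
\]
Hence $\E_kY_{k+1}(u)\leq Y_k(u)+y_1\tau/(2T)$ if $b$ is small. If the next history is not $D$-low, then $K*r_{\X(t_{k+1})}(u)$ exceeds its conditional mean by more than $y(u)\tau/(2T)$ for some $u\in D$. The set where $y=y_1$ is covered by two unit arcs. By \eqref{conc}, this event has probability at most $Ce^{c_1R^d}e^{-2c_1R^d}+o(1)=o(1)$. Here and below $o(1)$ refers to $R\to+\infty$, and is uniform in $N$, $D$, $\ba$ and the history.

As $\kk$ is fixed, with $\PP_k$-probability $1-o(1)$ all later histories are $D$-low. In that case $Z(T,u)=2\beta Y_{\kk}(u)\leq-2\beta y_1$ on $D$. By \eqref{obs}, for $u\in D$ and $t\in[t_k,t_{k+1})$,
\[
Z(t,u)=\E_k\Big[e^{-\int_t^T\nu(Z(s,u))ds}Z(T,u)\Big]\leq-2\beta y_1e^{-2\Lambda T}+o(1)\leq-\Lambda .
\]
So $\hat\alpha_B=\alpha^\circ$ on this step for all $B\subset D$. By Lemma \ref{lem:infl} the best response belongs to $\mathcal A_1$. Therefore $\mathcal A_1$ contains a Nash equilibrium $\ba$.

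\smallskip
\emph{The initial condition.} We claim that each block $B$ lies, with probability $1-o(1)$, in a region $D$ for which the history at time $0$ is $D$-low. By \eqref{conc}, with probability $1-o(1)$,
\[
K*r_{\X(0)}\leq m_0(1)+y_0\leq\tfrac12+2y_0
\]
on $\T$ if $\T$ is a region, and otherwise on the arc of length $e^{c_1R}$ centered at $u_B$. There $Y_0(u)\leq-2y_0$ whenever $y(u)=y_0$. This proves the claim if $\T$ is a region.

In the remaining case $d=1$. Call \emph{wall} a unit arc on which $K*r_{\X(0)}\leq\frac12-\delta$. This event involves at most $4R$ players. If their states were Bernoulli of parameter $\frac12-2\delta$, it would have probability $1-o(1)$ by \eqref{conc}. That product law has relative entropy at most $400\,\delta^2R$ with respect to the true one. By the entropy inequality, a given unit arc is a wall with probability at least $e^{-1000\delta^2R}$ for $R$ large.

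On each side of $u_B$, at distance between $2$ and $e^{c_1R}/2$, there are at least $e^{c_1R}/20$ unit arcs involving disjoint sets of players. So, with probability $1-o(1)$, there is a wall on each side. Let $D$ be the arc formed by the two walls and the part between them containing $B$. Since $K$ is even, $2K*\mathbf 1_D\geq1$ on $D$. Hence $Y_0\leq-\delta e^{-\lambda T}=-2y_1$ on the walls, and the claim follows.

With probability $1-o(1)$ all later histories are then $D$-low. By \eqref{trans} and the definition of $\mathcal A_1$, $\dist(\ba,\alpha^\circ)\leq Cb+o(1)$. Since $b$ can be taken arbitrarily small, the proof is complete. \qed

\end{document}
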